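# THE MEAN–FLUCTUATION DECOMPOSITION: THE EXACT PRICE OF BERNOULLI MEASUREMENTS UNDER CORRUPTION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Convex programming separates a structured signal from a structured corruption once the number of Gaussian measurements exceeds the sum of two statistical dimensions. We show that this rule is false for Bernoulli measurements, and we determine the exact worst-case curve that replaces it. The proof rests on a min-max theorem that evaluates convex programs with an i.i.d. matrix whether or not Gaussian universality holds. In it, the means of the primal and dual variables see the true matrix, and only their fluctuations see Gaussian vectors. The theorem needs no smoothness, coordinate separability or delocalization. Its error is controlled by Gaussian widths for bounded entries, and an asymptotic version holds for every law of finite variance.

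***Index Terms—*** corrupted sensing, sample complexity, min-max theorem, convex order, restricted singular value

## 1. INTRODUCTION

Suppose that we observe $y=Ax_0+s_0\in\mathbb R^m$, where the signal $x_0\in\mathbb R^n$ and the corruption $s_0$ are both structured. Given convex penalties $f_1,f_2$, we try to separate them by solving

$$\min_{x,s} f_2(s)\quad\text{subject to}\quad y=Ax+s,\quad f_1(x)\le f_1(x_0).\tag{1.1}$$

Let $\mathcal C$ be the tangent cone of $f_1$ at $x_0$, and let $-\mathcal K$ be that of $f_2$ at $s_0$. The pair $(x_0,s_0)$ is the unique solution whenever the following quantity is positive.

**Definition 1.1** (Restricted singular value). *For closed convex cones $\{0\}\ne\mathcal C\subset\mathbb R^n$ and $\mathcal K\subset\mathbb R^m$, let*
$$\sigma_{\mathcal C,\mathcal K}(A)=\min_{x\in\mathcal C,\ \|x\|=1}\operatorname{dist}(Ax,\mathcal K).$$

For Gaussian $A$ the transition occurs at $m=\delta(\mathcal C)+\delta(\mathcal K)$, where $\delta$ is the statistical dimension [2–4]. Oymak and Hassibi [1] introduced the proportional mean decomposition (PMD) to carry such results over to discrete matrices. For random signs they obtained the sufficient number $7\delta(\mathcal C)+2.6\,\delta(\mathcal K)$, up to lower-order terms. Chen and Liu [5] treat subgaussian matrices with unspecified constants.

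Oymak and Tropp [7] proved that the Gaussian threshold is universal, up to $o(n)$, when $\mathcal K=\{0\}$, and they also treat decoding with sparse errors. Sun, Cui and Liu [6] report experiments that suggest universality under corruption, and ask for a non-Gaussian theory.

We show that corruption carries a real cost for random signs, and we compute it. Let $\gamma\sim\mathcal N(0,1)$. For $b\in(0,1)$, define $\tau,t>0$ and $a_*(b)$ by

$$\mathbb P(|\gamma|\le\tau)=b,\qquad t^2=\frac{\mathbb E(|\gamma|-\tau)_+}{\tau},\qquad a_*(b)=\left(\frac{\mathbb E|t\gamma|}{\mathbb E|1+t\gamma|}\right)^2.\tag{1.2}$$

**Theorem 1.1** (Exact worst-case sample complexity). *Let $B\in\mathbb R^{m\times n}$ have independent symmetric $\pm1$ entries. Fix $a>0$ and $b\in(0,1)$, and let $m\to\infty$.*

*(i) Suppose that $a<a_*(b)$ and $\log n=o(m^{1/60})$. For any cones with $\delta(\mathcal C)\le am$ and $\delta(\mathcal K)\le bm$,*
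$$\lim_{c\downarrow0}\ \liminf_{m\to\infty}\ \mathbb P\big(\sigma_{\mathcal C,\mathcal K}(B)\ge c\sqrt m\big)=1.$$
*In particular, (1.1) succeeds with probability tending to one.*

*(ii) Suppose that $a>a_*(b)$. There are polyhedral cones with $n=m^2+1$, $\delta(\mathcal C)\le am$ and $\delta(\mathcal K)\le bm$ for which $\mathbb P(\sigma_{\mathcal C,\mathcal K}(B)=0)\to1$.*

| $b$ | 0.2 | 0.4 | 0.6 | 0.8 |
|---|---|---|---|---|
| Gaussian threshold $1-b$ | 0.80 | 0.60 | 0.40 | 0.20 |
| Worst-case Bernoulli threshold $a_*(b)$ | 0.68 | 0.38 | 0.17 | 0.05 |

We will see that $a+1.77b<1$ is always sufficient. Numerically, the minimum of $a_*(b)+b$ is about $0.76$, so the worst case needs about 32% more signs than Gaussians.

Theorem 1.1 requires a tool that remains exact when universality fails. Let $X\subset\mathbb R^n$ and $U\subset\mathbb R^m$ be nonempty compact convex subsets of the unit balls. Let $f$ and $k$ be continuous convex functions on them, and put
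$$\Phi(A)=\min_{x\in X}\max_{u\in U}\ \langle u,Ax\rangle+f(x)-k(u).$$
The entries of $A$ are independent copies of a variable $\xi$ with mean zero and variance one.

**Definition 1.2** (Mean–fluctuation game). *Let $g\in\mathbb R^m$ and $h\in\mathbb R^n$ be standard normal, with $A,g,h$ independent. A strategy is a function $\mathsf x\in X$ or $\mathsf u\in U$ of $(A,g,h)$. Write $\bar x=\mathbb E\mathsf x$ and $\nu(\mathsf x)^2=\mathbb E\|\mathsf x-\bar x\|^2$, and likewise for $\mathsf u$. Set*
$$\mathcal E(\mathsf x,\mathsf u)=\mathbb E\big\langle\mathsf u,\ A\bar x+\nu(\mathsf x)g\big\rangle+\mathbb E\big\langle\mathsf x,\ A^T\bar u+\nu(\mathsf u)h\big\rangle,$$
$$\mathcal L(\mathsf x,\mathsf u)=\mathcal E(\mathsf x,\mathsf u)+\mathbb Ef(\mathsf x)-\mathbb Ek(\mathsf u),\qquad \mathcal V=\inf_{\mathsf x}\sup_{\mathsf u}\mathcal L(\mathsf x,\mathsf u).$$

**Theorem 1.2** (Min-max theorem for i.i.d. matrices). *Suppose that $|\xi|\le L$. Let $N=m+n$ and $w=1+\omega(X)+\omega(U)$, where $\omega$ is the Gaussian width. Then*
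$$\mathbb E|\Phi(A)-\mathcal V|\le C_L\,w^{14/15}\log^2N.$$

The natural scale of the problem is $w$, so the formula is informative as soon as $w$ exceeds a power of $\log N$.

For Gaussian matrices this role is played by the convex Gaussian min-max theorem [8–10]. Han and Shen [11] transfer that theorem to independent entries when $m\asymp n$, under $\ell_\infty$ bounds on the variables.

The idea that the mean of an estimator retains the law of the data, while its fluctuation produces a Gaussian, appears in Yaakoubi et al. [12]. They obtain it for smooth empirical risks from a heuristic extension of the Gaussian theorem; see also [13, 14]. These works concern losses that are sums over samples. For a general loss the dual variable also localizes, which produces the second non-Gaussian term $A^T\bar u$. Both terms contribute to (1.2).

Our proof borrows from [7] the replacement of a large block of $A$ by Gaussians before applying Gordon's inequality. The couplings in Sections 2.3, 3.1 and 4.1 develop the PMD of [1].

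**Notation:** $\Pi_{\mathcal K}$ is the projection onto $\mathcal K$, and $\mathcal K^\circ$ is the polar cone. We write $\delta(\mathcal K)=\mathbb E\|\Pi_{\mathcal K}g\|^2$ and $\omega(S)=\mathbb E\sup_{v\in S}|\langle g,v\rangle|$. The vector $v_I$ agrees with $v$ on $I$ and vanishes elsewhere. The symbol $\varepsilon$ denotes symmetric signs. The relation $Y\preceq Z$ means that $\mathbb E\chi(Y)\le\mathbb E\chi(Z)$ for all convex $\chi$.

## 2. THE MEAN–FLUCTUATION DECOMPOSITION

In this section the constants $C,c$ depend only on $L$. We use the following known facts.

- **(F1)** The order $\preceq$ passes to vectors of independent coordinates. A centered variable bounded by $M$ satisfies $Y\preceq M\varepsilon\preceq\sqrt{\pi/2}\,M\gamma$ [1, 18].
- **(F2)** Let $Z$ be a convex 1-Lipschitz function of independent variables, each bounded by $L$ or standard normal. Then $\mathbb P(|Z-\mathbb EZ|>s)\le Ce^{-cs^2}$, by Talagrand's and Gaussian concentration [15].
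- **(F3)** Let $Z$ be a function of independent arguments, and obtain $Z^{(i)}$ by resampling the $i$th. With $V=\sum_i\mathbb E'(Z-Z^{(i)})_+^2$, we have $\|(Z-\mathbb EZ)_+\|_{L^q}\le C\sqrt q\,\|\sqrt V\|_{L^q}$ for $q\ge2$ [15, Theorem 15.5].
- **(F4)** Let $G$ be standard Gaussian, $\psi$ continuous, and $x',u'$ fixed coordinate projections of $x,u$. Over compact sets, Gordon's inequality [8, 10] gives
$$\mathbb E\min_x\max_u\big[\langle u',Gx'\rangle+\gamma\|x'\|\|u'\|+\psi\big]\ge\mathbb E\min_x\max_u\big[\|x'\|\langle g,u'\rangle+\|u'\|\langle h,x'\rangle+\psi\big].$$
- **(F5)** Let $S$ have radius $r$ and $W=\mathbb E\sup_S\langle h,x\rangle$, and define $r',W'$ likewise for $S'$. Then $\mathbb E\sup_{S'\times S}\langle u,Gx\rangle\le rW'+r'W$ (Chevet). Also, $S$ has an $s$-net of size at most $\exp(CW^2/s^2)$ (Sudakov) [16].

**Lemma 2.1.** *The game has a saddle point $(\mathsf x^\circ,\mathsf u^\circ)$ with $\mathbb E\langle\mathsf x^\circ,h\rangle\le0\le\mathbb E\langle\mathsf u^\circ,g\rangle$. Its value is unchanged if strategies may use additional randomness.*

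*Proof.* Replacing $h$ by $-h$ in the argument of $\mathsf x$ changes the sign of $\mathbb E\langle\mathsf x,h\rangle$ and nothing else in $\mathcal L$. The same holds for $g$ and $\mathsf u$. Both players may therefore impose the stated signs.

The resulting strategy sets are closed, bounded and convex in $L^2$, and $\mathcal L$ is continuous and convex-concave on them. The minimax theorem in the weak topology gives a saddle point. On these sets, conditioning a strategy on $(A,g,h)$ can only help its player, by Jensen's inequality. ∎

### 2.1. Examples

- If $\xi$ is normal, then $A\bar x+\nu(\mathsf x)g\sim\|\mathsf x\|_{L^2}\,g$. This is the vector in Gordon's auxiliary problem.

- Oymak and Tropp observed numerically that $\min_{\|x-e_1\|\le r}\|Ax\|_1$ is not universal [7, Figure 1.5]. Let $\xi$ be bounded and symmetric, and let $n/m\to\rho$. Averaging a saddle point over sign changes gives $\bar u=0$ and $\bar x=se_1$. With $\alpha=\nu(\mathsf x)$, the least value of $\mathbb E\langle\mathsf x,h\rangle$ is $-\alpha\sqrt n+O(1)$. Theorem 1.2 therefore gives
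$$\frac1m\min_{\|x-e_1\|\le r}\|Ax\|_1\ \to\min_{\substack{(1-s)^2+\alpha^2\le r^2\\ \alpha\ge0}}\ \max_{|v|\le1}\Big\{\mathbb E\,v(s\xi+\alpha\gamma)-\alpha\sqrt{\rho\,\mathbb Ev^2}\Big\},$$
where $v$ ranges over functions of $(\xi,\gamma)$.

### 2.2. Concentration of values and solutions

The function $\Phi$ is neither convex nor concave in $A$, so (F2) does not apply directly.

**Lemma 2.2.** *For $q\ge\max(2,\log N)$, we have $\|\Phi-\mathbb E\Phi\|_{L^q}\le Cq$.*

*Proof.* Since $|\langle u,Ax\rangle|\le LN/2$, we may restrict $U$ to $\{k\le\min k+LN\}$. Fix all rows except the $i$th, which we call $z$. Let $F(s,z)$ be the value under the additional constraint $u_i=s$. By the minimax theorem, $F$ is concave and $|s|$-Lipschitz in $z$. It is also concave in $s$, with oscillation at most $2LN$, and $\Phi=\max_sF(s,z)$.

Place $2N^2+1$ equally spaced points on the range of $u_i$, including its endpoints. Let $u^*$ be an optimizer, and move from $u_i^*$ toward the farther endpoint until a grid point $s$ is reached. Then $|s-u_i^*|\le N^{-2}$, and concavity gives $F(s,z)\ge\Phi-2L/N$.

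Let $T_i$ be the maximum of $|F(s,z)-\mathbb E_zF(s,z)|/|s|$ over nonzero grid points. Let $T_i'$ be its value after resampling $z$. Then
$$\Phi-\Phi^{(i)}\le2L/N+(|u_i^*|+N^{-2})(T_i+T_i').$$
Thus $V\le C(1+\max_iT_i^2+\mathbb E'\max_iT_i'^2)$, and (F2) gives $\|\sqrt V\|_{L^q}\le C\sqrt q$. Now (F3) bounds the upper deviation. For the lower deviation, note that $-\Phi$ is a value of the same type for $-A^T$. ∎

**Lemma 2.3.** *Let $x^*$ minimize a random $\lambda$-strongly convex function $F$ on a compact convex set. Let $\chi$ be convex and 1-Lipschitz, and put $Z_\theta=\min(F+\theta\chi)$. If $\|Z_\theta-\mathbb EZ_\theta\|_{L^q}\le D$ for all $\theta\ge0$, then*
$$\|\chi(x^*)-\mathbb E\chi(x^*)\|_{L^q}\le2\sqrt{D/\lambda}.$$

*Proof.* Strong convexity gives $0\le\chi(x^*)-(Z_\theta-Z_0)/\theta\le\theta/(2\lambda)$. The norm is therefore at most $2D/\theta+\theta/(2\lambda)$. Take $\theta=2\sqrt{D\lambda}$. ∎

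### 2.3. From scalar variables to i.i.d. matrices

Set
$$\sigma=w^{-1/15},\qquad\eta=\sigma^3,\qquad\lambda=\sigma w,\qquad\Delta=\sigma w\log^2N.$$
In the rest of Section 2, the symbols $\approx$ and $\gtrsim$ allow an additive error $C\Delta$.

Adding $\frac\lambda2\|\cdot\|^2$ to $f$ and $k$ changes $\Phi$ and $\mathcal V$ by at most $\lambda$. We therefore assume that $f$ and $k$ are $\lambda$-strongly convex, and normalize $\min f=\min k=0$. By (F1) and (F5), the quantities $|\mathcal E|$, $|\mathcal V|$ and $\mathbb E|\Phi|$ are at most $Cw$. So we may also assume that $\sigma\log^2N$ is below any given constant.

Let $\varphi$ be the logistic density of scale $\sigma$. It satisfies
$$\varphi(s-y)\le e^{|y|/\sigma}\varphi(s),\qquad|\varphi^{(j)}|\le C\sigma^{-j}\varphi\quad(j\le3).\tag{2.1}$$
Let $p\in\mathbb R^n$ and $p'\in\mathbb R^m$ have independent coordinates with this density. Conditioning on their absolute values and using (F1) gives
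$$\mathbb E\max_X|\langle p,x\rangle|+\mathbb E\max_U|\langle p',u\rangle|\le C\sigma w\log N.\tag{2.2}$$

The next proof constructs, after smoothing, a PMD with similarity constant close to one.

**Lemma 2.4.** *Let $\Psi$ be convex, with $|\Psi(y)-\Psi(y')|\le\max_U|\langle u,y-y'\rangle|$. If $\|v\|\le1$ and $\|v\|_\infty\le2\eta$, then $\mathbb E\Psi(Av)\approx\mathbb E\Psi(\|v\|g)$. The same holds with $X,A^T,h$ in place of $U,A,g$.*

*Proof.* Let $\chi$ be convex and Lipschitz on $\mathbb R$, and put $\tilde\chi=\chi*\varphi$. By (2.1), $\tilde\chi''(y)$ lies between $e^{\pm|y|/\sigma}\tilde\chi''(0)$. For centered $Y$, the difference $\mathbb E\tilde\chi(Y)-\tilde\chi(0)$ therefore lies between $\frac12\tilde\chi''(0)\,\mathbb EY^2e^{\pm|Y|/\sigma}$. Since $|v_j|/\sigma\le2\sigma^2$,
$$\mathbb E\tilde\chi\big((1-C\sigma^2)v_j\gamma\big)\le\mathbb E\tilde\chi(v_j\xi)\le\mathbb E\tilde\chi\big((1+C\sigma^2)v_j\gamma\big).$$
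Replacing one entry at a time places $\mathbb E\Psi(p'+Av)$ between the two numbers $\mathbb E\Psi(p'+(1\pm C\sigma^2)\|v\|g)$. Now apply (2.2). ∎

The next lemma uses no net, so the dimension enters only through logarithms.

**Lemma 2.5.** *Let $\Phi'$ be the value over compact convex sets $X'\subset X$ and $U'\subset U$. Suppose that $|u_i|,|x_j|\le2\eta$ on these sets for $i\notin I$ and $j\notin J$. Obtain $H$ from $A$ by replacing the block $I^c\times J^c$ with independent standard normals. Then $\mathbb E\Phi'(A)\approx\mathbb E\Phi'(H)$.*

*Proof.* Truncate and standardize the normals so that all entries are bounded by $T=C\sqrt{\log N}$. This costs $O(1)$, and we may assume that $4T\eta\le\sigma$. Add $\langle p,x\rangle+\langle p',u\rangle$ to the objective, at the cost (2.2). Call the value $F(M,p,p')$ and its unique saddle point $(x,u)$. Then $\partial F/\partial M_{ij}=u_ix_j$.

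*The Jacobian.* Fix $M$. Adding the optimality inequalities at two values of $(p,p')$ shows that the increments satisfy
$$\lambda(\|\mathrm dx\|^2+\|\mathrm du\|^2)\le\langle\mathrm dp',\mathrm du\rangle-\langle\mathrm dp,\mathrm dx\rangle.$$
So $(p,p')\mapsto(x,u)$ is Lipschitz, and its Jacobian $R$ satisfies $\lambda\|R\|_F^2\le\operatorname{div}_{p'}u-\operatorname{div}_px$. Integrate by parts and apply (F1) to the bounded variables $\varphi'/\varphi$. This yields
$$\mathbb E_{p,p'}\|R\|_F^2\le Cw/(\sigma\lambda)=C\sigma^{-2}.\tag{2.3}$$

*Changing one entry.* The same point $(x,u)$ is the saddle point for the data
$$(M+sE_{ij},\ \ p-su_ie_j,\ \ p'-sx_je_i).$$
Indeed, at $(\tilde x,\tilde u)$ the objectives differ by $s(\tilde u_i-u_i)(\tilde x_j-x_j)$ plus a constant. This change of $(p,p')$ is a bi-Lipschitz bijection, since its inverse has the same form. Changing variables gives the exact identity
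$$\frac{d}{ds}\mathbb E_{p,p'}F(M+sE_{ij},p,p')=\mathbb E_{p,p'}\big[u_ix_j\,\Lambda\Lambda'|D|\big],\tag{2.4}$$
where $x,u$ are evaluated at $(M,p,p')$ and
$$\Lambda=\frac{\varphi(p_j-su_i)}{\varphi(p_j)},\qquad\Lambda'=\frac{\varphi(p_i'-sx_j)}{\varphi(p_i')},$$
$$D=(1-s\,\partial_{p_j}u_i)(1-s\,\partial_{p_i'}x_j)-s^2\,\partial_{p_i'}u_i\;\partial_{p_j}x_j.$$

*Interpolation.* Let each entry of the block independently follow a mixture of the two laws. Let $\pi$ be the difference of these laws. It annihilates polynomials of degree at most two. By (2.4), the derivative of $\mathbb EF$ in the mixing weight is
$$\mathbb E\sum_{i\notin I,\,j\notin J}\int\!\!\int_0^{y-M_{ij}}u_ix_j\,\Lambda\Lambda'|D|\,ds\,d\pi(y).$$
Here $|s|\le2T$, so $\Lambda,\Lambda'\le e$. Write
$$\Lambda\Lambda'|D|=\Lambda+\Lambda'-1+(\Lambda-1)(\Lambda'-1)+\Lambda\Lambda'(|D|-1).$$

The constant $-1$ contributes zero. The product $(\Lambda-1)(\Lambda'-1)$ contributes at most $CT^3\sigma^{-2}$, since $\sum u_i^2x_j^2\le1$. Cauchy–Schwarz gives
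$$\sum_{i,j}|u_ix_j|\sup_s|D-1|\le C\big(T\|R\|_F+T^2\|R\|_F^2\big).$$
By (2.3), the last term also contributes at most $CT^3\sigma^{-2}$.

For $\Lambda$, the Taylor terms of orders zero and one in $s$ are annihilated by $\pi$. What remains is $\mathbb E\sum_{i\notin I}u_i^3\langle x,r_i(u_i)\rangle$, where $r_{ij}=0$ for $j\in J$ and otherwise
$$r_{ij}(v)=\int\!\!\int_0^{y-M_{ij}}\!\!\int_0^1s^2(1-\theta)\frac{\varphi''(p_j-\theta sv)}{\varphi(p_j)}\,d\theta\,ds\,d\pi(y).$$
Fix $M$ and $|v|\le2\eta$. Both $r_i(v)$ and $\eta\,\partial_vr_i(v)$ have independent centered coordinates bounded by $CT^3\sigma^{-2}$. Bound the supremum over $v$ by the value at zero plus the integral of the absolute derivative. Then (F1) and (F2) give
$$\mathbb E\max_i\sup_{|v|\le2\eta}\max_{x\in X}|\langle x,r_i(v)\rangle|\le CT^3\sigma^{-2}\big(w+\sqrt{\log N}\big).$$
Since $\sum_{i\notin I}|u_i|^3\le2\eta$, the contribution of $\Lambda$ is at most $CT^3\sigma w$. The term $\Lambda'$ is symmetric. Every contribution is $O(\Delta)$. ∎

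### 2.4. Proof of Theorem 1.2

It suffices to prove that $\mathbb E\Phi\gtrsim\mathcal V$. Exchanging the players and using Lemma 2.1 then gives the reverse bound, and Lemma 2.2 controls the fluctuations.

**Step 1: localization.** Put $\varrho=C\sqrt{\log N/\lambda}=C\sigma^7\sqrt{\log N}\le\eta$. Let $x^*$ be the minimizer for $A$, and let $\hat x=\mathbb Ex^*$. Apply Lemmas 2.2 and 2.3 to each coordinate, with $q=C\log N$. With probability at least $1-N^{-2}$,
$$x^*\in X':=\{x\in X:\|x-\hat x\|_\infty\le\varrho\}.$$

Write $\mathsf u=\mathsf u^\circ$ and $\beta=\nu(\mathsf u)$. Define
$$I=\{i:|\bar u_i|>\eta\},\qquad J=\{j:|\hat x_j|>\eta\},\qquad\beta_0^2=\|\bar u_{I^c}\|^2+\beta^2.$$
Both index sets have size at most $\eta^{-2}$. We claim that, with probability at least $1-N^{-2}$,
$$\mathsf u\in U':=\{u\in U:\|u-\bar u\|_\infty\le\varrho,\ \|u_{I^c}\|\le\beta_0+\varrho\}.\tag{2.5}$$

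This is clear if $\beta=0$. Otherwise, up to a constant,
$$\mathcal L(\mathsf x^\circ,\mathsf v)=\mathbb E[\langle\mathsf v,\zeta\rangle-k(\mathsf v)]-c_0\nu(\mathsf v),$$
where $c_0\ge0$ and $\zeta=A\bar x^\circ+\nu(\mathsf x^\circ)g+\mathbb EA\mathsf x^\circ$. We have $\nu(\mathsf v)\le\beta/2+\mathbb E\|\mathsf v-\bar u\|^2/(2\beta)$, with equality at $\mathsf u$. Hence $\mathsf u$ almost surely maximizes
$$\langle u,\zeta\rangle-k(u)-\frac{c_0}{2\beta}\|u-\bar u\|^2$$
over $U$. After subtracting any deterministic penalty, this maximum is convex and 1-Lipschitz in $(A,g)$. So (F2) and Lemma 2.3, applied to each $u_i$ and to $\|u_{I^c}\|$, prove (2.5).

Comparison with the minimizers of $f$ and $k$, followed by Jensen's inequality, gives $f(\hat x)\le LN$ and $k(\bar u)\le Cw$. Since $\hat x\in X'$, restricting $X$ to $X'$ increases $\mathbb E\Phi$ by $O(1)$. Restricting $U$ can only decrease it. Thus Lemma 2.5 gives $\mathbb E\Phi(A)\gtrsim\mathbb E\Phi'(H)$.

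**Step 2: Gordon's inequality.** We have
$$\langle u,Hx\rangle=\langle u_{I^c},Gx_{J^c}\rangle+\langle u,Ax_J\rangle+\langle u_I,Ax\rangle-\langle u_I,Ax_J\rangle.$$
The last term has size at most $L\eta^{-2}$. In the two middle terms, replace $x_J$ by $\hat x_J$ and $u_I$ by $\bar u_I$. Summing over columns and rows bounds the expected cost by $C\varrho\eta^{-2}w\le C\Delta$. Apply (F4) given $A$, and restore the omitted coordinates of $g$ and $h$ at cost $2/\eta$. This gives
$$\mathbb E\Phi\gtrsim\mathbb E\min_{X'}\max_{U'}\Big[\big\langle u,A\hat x_J+\|x_{J^c}\|g\big\rangle+\big\langle x,A^T\bar u_I+\|u_{I^c}\|h\big\rangle+f(x)-k(u)\Big].$$

Define
$$P(y)=\max_{u\in U'}[\langle u,y\rangle-k(u)],\qquad Q_r(v)=\min_{x\in X',\ \|x_{J^c}\|\le r}[\langle x,v\rangle+f(x)].$$
Round $\|x_{J^c}\|$ up to a multiple $r$ of $1/N$. The expression is affine in $\|u_{I^c}\|$, so
$$\mathbb E\Phi\gtrsim\mathbb E\min_{r}\ \min_{s\in\{0,\,\beta_0+\varrho\}}\big[P(A\hat x_J+rg)+Q_r(A^T\bar u_I+sh)\big].$$
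Only those $r$ for which $Q_r$ is feasible occur. By (F2), taking the minima outside the expectation costs $C\sqrt{\log N}$. Since $Q_r$ is concave, the larger $s$ gives the smaller expectation. Hence, for some deterministic $r$,
$$\mathbb E\Phi\gtrsim\mathbb EP(A\hat x_J+rg)+\mathbb EQ_r(A^T\bar u_I+\beta_0h).\tag{2.6}$$

**Step 3: building a strategy.** Apply Lemma 2.4 to $\bar u_{I^c}$, conditionally on $h$ and the rows in $I$. The last term of (2.6) is then $\approx\mathbb EQ_r(A^T\bar u+\beta h)$.

Let $\mathsf x$ attain this minimum. It is a strategy with $\bar x\in X'$, and
$$\|\bar x_{J^c}\|^2+\nu(\mathsf x)^2=\mathbb E\|\mathsf x_{J^c}\|^2+\nu(\mathsf x_J)^2\le r^2+\varrho^2\eta^{-2}.$$
The function $r\mapsto\mathbb EP(A\hat x_J+rg)$ is nondecreasing and $w$-Lipschitz. Replacing $\hat x_J$ by $\bar x_J$ and applying Lemma 2.4 to $\bar x_{J^c}$, we get
$$\mathbb EP(A\hat x_J+rg)\gtrsim\mathbb EP(y),\qquad y=A\bar x+\nu(\mathsf x)g.$$

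On the event (2.5), $P(y)\ge\langle\mathsf u,y\rangle-k(\mathsf u)$. Off this event, testing with $\bar u\in U'$ loses at most $2\|y\|+Cw$, which costs $O(1)$ in expectation. Therefore
$$\mathbb E\Phi\gtrsim\mathcal L(\mathsf x,\mathsf u^\circ)\ge\mathcal V.\qquad∎$$

## 3. ON THE SAMPLE COMPLEXITY OF THE BERNOULLI ENSEMBLE UNDER CORRUPTION

Now let $A=B$. In this section $C,c$ depend only on $a,b$. Call $\zeta=Bv+\alpha g$ a *unit field* if $\|v\|^2+\alpha^2=1$.

### 3.1. Two comparisons with the Gaussian ensemble

The first comparison measures the effect of a localized primal variable.

**Lemma 3.1.** *If $\delta(\mathcal K)\le bm$, every unit field satisfies $\mathbb E\|\Pi_{\mathcal K}\zeta\|^2\le m/(1+t^2)$.*

*Proof.* Let $\phi(s)$ be $s/\tau$ clipped to $[-1,1]$. Put $c_1=\mathbb E\gamma\phi(\gamma)=b/\tau$ and $\rho^2=\mathbb E\phi(\gamma)^2$, so that $c_1\le\rho\le1$. The identity $\gamma\phi(\gamma)=\tau\phi(\gamma)^2+(|\gamma|-\tau)_+$ gives
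$$\rho^2+t^2=b/\tau^2=c_1^2/b.\tag{3.1}$$

Given a Gaussian matrix $G$, draw the signs $B_{ij}$ independently with means $\phi(G_{ij})$. This is a PMD with $\mathbb E[G\mid B]=c_1B$. Independently, let $g'$ be standard normal with coordinatewise correlation $c_1$ to $g$. Then $z=Gv+\alpha g'$ is standard normal, and $\mathbb E[z\mid B,g]=c_1\zeta$.

Let $y=\Pi_{\mathcal K}\zeta$ and $d=\mathbb E\|y\|^2=\mathbb E\langle y,\zeta\rangle$. Cauchy–Schwarz gives $\nu(y)^2\ge d^2/m$. The vector $y'=\mathbb E[y\mid G,g']$ lies in $\mathcal K$, and $\mathbb E\langle y',z\rangle=c_1d$.

This conditional expectation sends the orthonormal Walsh–Hermite basis in $(B,g)$ to an orthogonal family. The image of each nonconstant element has norm at most $\rho$. Thus $\nu(y')\le\rho\,\nu(y)$, and
$$c_1^2d^2\le\delta(\mathcal K)\,\mathbb E\|y'\|^2\le bm\big(d-(1-\rho^2)d^2/m\big).$$
By (3.1), this gives $d(1+t^2)\le m$. ∎

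The second comparison measures the effect of a localized dual variable. Put $Y=(\varepsilon+t\gamma)/\sqrt{1+t^2}$ and $\kappa=\mathbb E|Y|/\mathbb E|\gamma|$.

**Lemma 3.2.** *We have $\kappa\ge1$. If $\|v\|^2+\beta^2=1$ and $\|v\|^2\le1/(1+t^2)$, then $\sum_iv_i\varepsilon_i+\beta\gamma\preceq\kappa\gamma$.*

*Proof.* We use the crossing argument of [17]. Let $D$ be the density of $Y$ minus that of $\kappa\gamma$. The logarithm of the ratio of these densities has the form $\log\cosh(c_2s)+c_3s^2+c_4$, which is strictly concave in $s^2$. So the subset of $(0,\infty)$ where $D>0$ is an interval $(s_1,s_2)$.

Both $\int_0^\infty D$ and $\int_0^\infty sD$ vanish, which forces $0<s_1<s_2<\infty$. For an even convex $\chi$, the difference between $\chi$ and its secant line through $s_1,s_2$ has the sign opposite to $D$ on $(0,\infty)$. Hence $Y\preceq\kappa\gamma$, and comparing variances gives $\kappa\ge1$.

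The sum in the statement is distributed as
$$\sum_iv_i\sqrt{1+t^2}\,Y_i+\sqrt{1-(1+t^2)\|v\|^2}\,\gamma,$$
with independent copies $Y_i$ of $Y$. Compare term by term. ∎

Write $\theta_0=t^2/(1+t^2)$, so that $\theta_0=\kappa^2a_*(b)$.

**Proposition 3.1.** *Let $\delta(\mathcal C)\le am$, $\delta(\mathcal K)\le bm$ and $a<a_*(b)$. Let $\mathsf x$ be $\mathcal C$-valued with $\|\mathsf x\|_{L^2}=1$. Put $\zeta=B\bar x+\nu(\mathsf x)g$ and $\mathsf u=\Pi_{\mathcal K^\circ}\zeta/\|\Pi_{\mathcal K^\circ}\zeta\|_{L^2}$. Then*
$$\mathcal E(\mathsf x,\mathsf u)\ge\big(\sqrt{a_*(b)}-\sqrt a\big)\sqrt m.$$

*Proof.* Lemma 3.1 and the Moreau decomposition give $\mathbb E\langle\mathsf u,\zeta\rangle\ge\sqrt{\theta_0m}$. By Cauchy–Schwarz, $\nu(\mathsf u)^2\ge\theta_0$, so $\|\bar u\|^2\le1/(1+t^2)$.

Lemma 3.2 now gives $-(B^T\bar u+\nu(\mathsf u)h)\preceq\kappa h$. Since $\|\Pi_{\mathcal C}\cdot\|^2$ is convex, the second term of $\mathcal E$ is at least $-\kappa\sqrt{am}$. Add the two bounds and use $\kappa\ge1$. ∎

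### 3.2. Proof of Theorem 1.1(i)

The constraint $\|x\|=1$ is not convex, so Theorem 1.2 does not apply directly. We set aside a few rows and use Theorem 1.2 to show that the other rows leave only a thin set of candidates. The reserved rows then eliminate this set. Fix a small $\mu>0$, and let $m$ be large.

**Step 1: choosing the rows.** Let $\varepsilon\in\{\pm1\}^m$ be uniform. Put $z=\Pi_{\mathcal K^\circ}\varepsilon$, $\bar z=\mathbb Ez$ and $z^I=\mathbb E[z\mid\varepsilon_I]\in\mathcal K^\circ$. We claim that some set $I$, of size $\ell\ge c_\mu m$, satisfies
$$\mathbb E\langle z,\varepsilon_I\rangle\ge c\ell,\qquad\mathbb E\|z_I\|^2+\mathbb E\|z^I-\bar z\|^2\le C\ell,\tag{3.2}$$
$$\mathbb E\|(\Pi_{\mathcal K^\circ}\zeta)_I\|^2\le\mu^4m\quad\text{for every unit field }\zeta.\tag{3.3}$$

Partition the rows into $M$ nearly equal blocks. Projection is 1-Lipschitz, so $\mathbb Ez_i\varepsilon_i\le1$. By Lemma 3.1 these numbers sum to at least $\theta_0m$. Hence at least a fraction $\theta_0/4$ of the blocks satisfy the first inequality of (3.2). By orthogonality, the left sides of the second inequality sum to at most $2m$. For large $C$ it fails on at most a fraction $\theta_0/16$ of the blocks.

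The coordinates of a unit field are i.i.d. with fourth moment at most 3. Their laws therefore have a finite $\mu^2/2$-net in the Wasserstein distance $W_2$, of size depending only on $\mu$. For each law in the net, at most $4\mu^{-4}$ blocks violate (3.3) with $\mu^4m/4$ on the right. On the blocks that pass all these tests, coupling gives (3.3) for every unit field. Taking $M$ large in terms of $\mu$ proves the claim.

**Step 2: applying Theorem 1.2.** Let
$$X=\{x\in\mathcal C:\|x\|\le1\},\qquad U_0=\{u\in\mathcal K^\circ:\|u\|\le2/\sqrt{\theta_0},\ \|u_I\|\le\mu\},$$
and put $\psi(y)=\max_{U_0}\langle u,y\rangle$.

Set the strategy of Proposition 3.1 to zero whenever it leaves $U_0$. By (3.3), Markov's inequality and $\operatorname{Var}\|\zeta\|^2\le2m$, this moves it by at most $C\mu+o(1)$ in $L^2$. For $\mathcal C$-valued $\mathsf x$, (F1) and $\delta(\mathcal C)\le m$ give
$$|\mathcal E(\mathsf x,\mathsf u)-\mathcal E(\mathsf x,\mathsf u')|\le3\sqrt m\,\|\mathsf x\|_{L^2}\|\mathsf u-\mathsf u'\|_{L^2}.$$

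Suppose that $\|v\|\le c$ and $\|\Pi_{\mathcal C}p\|\le c\sqrt m$. By Proposition 3.1 and homogeneity, the game with $U=U_0-v$, $f=-\langle p,\cdot\rangle$ and $k=0$ has value zero. After rescaling $U$ by a constant, Theorem 1.2 applies with $w\le C\sqrt m$. The assumption on $n$ then gives, uniformly in $p$ and $v$,
$$\mathbb E\max_{x\in X}\big[\langle p,x\rangle+\langle v,Bx\rangle-\psi(Bx)\big]=o(\sqrt m).$$
By scaling, for every random set $S\subset X$ and all deterministic $p,v$,
$$\mathbb E\sup_S\big[\langle p,x\rangle+\langle v,Bx\rangle\big]\le C\Big(\frac{\|\Pi_{\mathcal C}p\|}{\sqrt m}+\|v\|\Big)\Big(\mathbb E\sup_S\psi(Bx)+o(\sqrt m)\Big).\tag{3.4}$$

**Step 3: the candidates form a thin set.** Write $B=B^0+B^1$, where $B^1$ keeps the rows in $I$. Put
$$\vartheta=\mu^2\ell/\sqrt m,\qquad S_0=\{x\in X:\operatorname{dist}(Bx,\mathcal K)\le\vartheta\}.$$
On $S_0$ we have $\psi(Bx)\le C\vartheta$. Apply (3.4) with $p=0$ and $v=-\bar z_{I^c}$. By Markov's inequality, with probability at least $1-C\mu$,
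$$-\langle\bar z,B^0x\rangle\le\mu\ell\quad\text{for all }x\in S_0.\tag{3.5}$$

Let $\mathcal S$ consist of the pairs $(x,y)\in X\times\mathbb R^I$ such that
$$\|y\|\le2\sqrt\ell,\qquad\operatorname{dist}(B^0x+y,\mathcal K)\le\vartheta,\qquad-\langle\bar z,B^0x\rangle\le\mu\ell.$$
Let $S$ and $D$ be its projections onto $x$ and $y$. These sets are convex, contain zero and depend only on $B^0$. With $h$ and $\varepsilon$ independent of $B$, put
$$W=\mathbb E_h\sup_S\langle h,x\rangle,\qquad W'=\mathbb E_\varepsilon\sup_D\langle z^I,y\rangle.$$

On $S$ we have $\psi(Bx)\le C\vartheta+\mu(2\sqrt\ell+\|B^1x\|)$. By (F1) and (F5),
$$\mathbb E\big[\sup_S\|B^1x\|\ \big|\ B^0\big]\le\sqrt{\pi/2}\,(\sqrt\ell+W).\tag{3.6}$$
Averaging (3.4) over $p=h$ gives $\mathbb EW\le C\mu(\sqrt\ell+\mathbb EW)$. For small $\mu$, both $\mathbb EW$ and $\mathbb E\sup_S\psi(Bx)$ are therefore at most $C\mu\sqrt\ell$.

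Since $z^I\in\mathcal K^\circ$ and $\|z^I\|\le\sqrt m$, every $(x,y)\in\mathcal S$ satisfies
$$\langle z^I,y\rangle\le\sqrt m\,\vartheta+\mu\ell+\langle\bar z-z^I,B^0x\rangle.$$
Average (3.4) over $v=(\bar z-z^I)_{I^c}$ and use (3.2). This gives $\mathbb EW'\le C\mu\ell$. Thus, with probability at least $1-C\sqrt\mu$,
$$W\le\sqrt{\mu\ell},\qquad W'\le\sqrt\mu\,\ell.\tag{3.7}$$

**Step 4: using the reserved rows.** Condition on a matrix $B^0$ satisfying (3.7). Fix a unit vector $x$, and let $\zeta=B^1x$. Now take $\varepsilon_I$ to be the signs of $\zeta$, with ties broken at random. These signs are uniform and independent of the absolute values.

Since $\mathbb E|\zeta_i|\ge1/\sqrt3$ for $i\in I$, (3.2) gives
$$c\ell\le\mathbb E\langle z^I,\zeta\rangle\le W'+C\sqrt\ell\,\big(\mathbb E\operatorname{dist}^2(\zeta,D)\big)^{1/2}.$$
The distance is convex and 1-Lipschitz in $B^1$. For small $\mu$, (F2) yields
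$$\mathbb P\big(\operatorname{dist}(B^1x,D)\le c\sqrt\ell\big)\le Ce^{-c\ell}.$$

By (F5), the unit vectors of $S$ have a $\mu^{1/4}$-net of size at most $\exp(C\sqrt\mu\,\ell)$. By (F1) and (F5), the supremum of $\|B^1(x-x')\|$ over $x,x'\in S$ within distance $\mu^{1/4}$ has expectation at most $C\mu^{1/4}\sqrt\ell$. Use a union bound on the net, Markov's inequality for this supremum, and (3.6) with (F2). With probability at least $1-C\mu^{1/4}-o(1)$,
$$B^1x\notin D\ \text{ for every unit }x\in S,\qquad\sup_S\|B^1x\|<2\sqrt\ell.\tag{3.8}$$

Suppose that (3.5) and (3.8) hold and that $S_0$ contains a unit vector $x$. Put $s=\min(1,2\sqrt\ell/\|B^1x\|)$. Then $(sx,sB^1x)\in\mathcal S$. The second part of (3.8) forces $s=1$, which contradicts the first part. Hence
$$\mathbb P\big(\sigma_{\mathcal C,\mathcal K}(B)\le c_\mu\mu^2\sqrt m\big)\le C\mu^{1/4}+o(1).$$
Let $\mu\downarrow0$. ∎

### 3.3. Proof of Theorem 1.1(ii)

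By continuity, choose $b'<b$ with $a_*(b')<a$. Let $\tau,t,\rho$ now correspond to $b'$. Put
$$p_1=\mathbb E\,\varepsilon\operatorname{sign}(\varepsilon+t\gamma)>0,\qquad p_2=\mathbb E\,\gamma\operatorname{sign}(\varepsilon+t\gamma).$$
Then $p_1+tp_2=\mathbb E|1+t\gamma|$. The number $\alpha_*=t/(p_1+tp_2)$ satisfies $2\alpha_*^2/\pi=a_*(b')$ and $1-\alpha_*p_2=\alpha_*p_1/t$. For $\alpha$ slightly above $\alpha_*$, we therefore have
$$2\alpha^2/\pi<a,\qquad|1-\alpha p_2|<\alpha p_1/t.\tag{3.9}$$

Index the columns by $0,\dots,m^2$, and define
$$\mathcal C=\{x:|x_j|\le\alpha m^{-3/2}x_0\ \text{ for }j\ge1\},\qquad\mathcal K=\{y:t\sqrt m\,|y_i|\le y_1\ \text{ for }i\ge2\}.$$
Since $\|\Pi_{\mathcal C}h\|\le|h_0|+\alpha m^{-3/2}\sum_{j\ge1}|h_j|$, we have $\delta(\mathcal C)\le(2\alpha^2/\pi+o(1))m$.

Next put $u_i=\operatorname{sign}(g_i)(|g_i|-\tau)_+$ for $i\ge2$, and $u_1=-\sum_{i\ge2}|u_i|/(t\sqrt m)$. This vector lies in $\mathcal K^\circ$. By (3.1),
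$$\delta(\mathcal K)\le\mathbb E\|g-u\|^2=(\tau^2t^2+\tau^2\rho^2+o(1))m=(b'+o(1))m.$$

Finally, define $x\in\mathcal C$ by $x_0=1$ and
$$x_j=\alpha m^{-3/2}\operatorname{sign}\Big(B_{1j}-\frac t{\sqrt m}\sum_{i\ge2}B_{i0}B_{ij}\Big).$$
Condition on column zero. By exchangeability and the central limit theorem, this sign has correlation $p_1+o(1)$ with $B_{1j}$. For $i\ge2$, its correlation with $B_{ij}$ is $-B_{i0}(p_2+o(1))/\sqrt m$.

Apply Hoeffding's inequality to each row. With probability tending to one, uniformly in $i\ge2$,
$$(Bx)_1=(\alpha p_1+o(1))\sqrt m,\qquad(Bx)_i=(1-\alpha p_2)B_{i0}+o(1).$$
By (3.9), $Bx\in\mathcal K$. ∎

**Remark** (A linear rule). The concave function $s\mapsto1-\mathbb E(|\gamma|-s)_+^2-t^2s^2$ attains its maximum $b$ at $s=\tau$. It dominates $2s\mathbb E|\gamma|-(1+t^2)s^2$, so $1/(1+t^2)\le\pi b/2$. Also, $\mathbb E|\gamma+s|\le(1+s^2/2)\mathbb E|\gamma|$. With $v=t^{-2}$, these bounds give
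$$1-a_*(b)\le1-(1+v/2)^{-2}\le\frac98\cdot\frac v{1+v}\le\frac{9\pi}{16}\,b<1.77\,b.$$

## 4. FURTHER EXTENSIONS

### 4.1. Entries with finite variance

The PMD also removes every moment assumption beyond the second.

**Theorem 4.1.** *Fix any law of $\xi$ with mean zero and variance one. Then $\mathbb E|\Phi(A)-\mathcal V|=o(\sqrt N)$ as $N\to\infty$, uniformly in $X,U,f,k$.*

*Proof.* Choose a finite partition $\mathcal F$ of the line for which $\mu^2=\mathbb E(\xi-\mathbb E[\xi\mid\mathcal F])^2$ is small. Apply this conditional expectation entrywise to obtain a matrix $D$. Let $(x,u)$ be a saddle point for $D$, chosen measurably from $D$. Testing with this point gives
$$|\Phi(A)-\Phi(D)|\le\|(A-D)x\|+\|(A-D)^Tu\|.$$

Given $D$, the entries of $A-D$ are independent and centered. Their conditional variances $s_{ij}$ are i.i.d., bounded and of mean $\mu^2$. By Hoeffding's inequality,
$$\mathbb E\|(A-D)x\|^2\le\mathbb E\max_j\sum_is_{ij}\le\mu^2N+o(N).$$
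The same bound holds for the other term.

After scaling, Theorem 1.2 applies to $D$, with $g$ and $h$ multiplied by $\sqrt{1-\mu^2}$. By Lemma 2.1, whose proof needs only finite variance, both games may use the same strategies. Their payoffs differ by at most $2\mu\sqrt N$. Let $N\to\infty$ and then $\mu\to0$. ∎

### 4.2. The similarity constant as the price of corruption

Let $c_S$ be the largest $c$ with $c\xi\preceq\gamma$. By Strassen's theorem [18], for discrete $\xi$ this is the largest similarity constant in the sense of [1]. The next result shows that no analysis can avoid it.

**Proposition 4.1.** *Let $\xi$ be bounded and symmetric. Theorem 1.1(i) holds for $A$ with the condition $a+c_S^{-4}b<1$ in place of $a<a_*(b)$. For every $0<\Lambda<c_S^{-2}$, the condition $a+\Lambda b<1$ is not sufficient.*

*Proof.* Every unit field for $A$ satisfies $c_S\zeta\preceq g$. So the proof of Proposition 3.1 applies with
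$$\theta_0=1-b/c_S^2,\qquad\kappa^2=1+(c_S^{-2}-1)\,b/c_S^2.$$
Its margin $\sqrt{\theta_0}-\kappa\sqrt a$ is positive when $a+c_S^{-4}b<1$.

Section 3.2 then applies with constants depending on $\xi$. In (3.6), replace $\sqrt{\pi/2}$ by $1/c_S$, and replace the radius $2\sqrt\ell$ by $2\sqrt\ell/c_S$. Step 1 still uses signs and Lemma 3.1 to obtain (3.2).

For the converse, let $T_p(Y)$ be the integral of the quantile function of $Y$ over $[1-p,1]$. These integrals characterize the convex order of centered variables [18]. Hence $T_p(\xi)^2>\Lambda T_p(\gamma)^2$ for some $p\in(0,1)$.

Let $\mathcal K$ be generated by the vectors $(1,\mu(v-p\mathbf 1)/\sqrt m)$, where $v\in[0,1]^{m-1}$ has average $p$. These generators form a convex set and have norms in $[1,\sqrt{1+\mu^2}]$. Let $A_0$ be column zero of $A$. The law of large numbers gives, with high probability,
$$\frac{\delta(\mathcal K)}m\le\mu^2T_p(\gamma)^2+o(1),\qquad\frac{\operatorname{dist}^2(A_0,\mathcal K)}m\le a_0+o(1),\qquad a_0=1-\frac{\mu^2T_p(\xi)^2}{1+\mu^2}.$$
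For small $\mu$, we can choose $b>\mu^2T_p(\gamma)^2$ and $a_0<a'<a<1-\Lambda b$.

Take $\mathcal C=\{(x_0,x')\in\mathbb R^{1+m^2}:\|x'\|\le\sqrt{a'/m}\,x_0\}$. Then $\delta(\mathcal C)\le(a'+o(1))m$. The matrix $A'$ of the remaining $m^2$ columns has least singular value $(1-o(1))m$ with high probability [16]. At $x_0=1$, the vectors $A'x'$ therefore cover a ball of radius $(1-o(1))\sqrt{a'm}$. So $A_0+A'x'\in\mathcal K$ for some admissible $x'$. ∎

## 5. CONCLUDING REMARKS

To leading order, the law of an i.i.d. matrix affects a convex program only through the means of the primal and dual variables. For Bernoulli measurements under corruption, we have bounded both effects sharply, and one pair of cones attains the two bounds together.

The curve $a_*$ describes the worst case, and particular cones may do better. Unlike the bound of [1], Theorem 1.1(i) restricts the growth of $n$, and we have not proved that this restriction can be removed. We have also not optimized the exponent $14/15$ or determined the worst-case curve for a prescribed ratio $n/m$.
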